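# Distributed Observer Design for Discrete-Time LTI Systems with Fixed Edge Weights and No State Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed state estimation for a discrete-time linear time-invariant plant over a fixed directed graph whose edge weights cannot be altered. Each node runs an observer of the same order as the plant, and uses the estimates of its neighbors only through their weighted sum. For observers of this kind with scalar coupling gains shared by the nodes, Fattore, Valcher, Gao and Yang (2026) obtained solvability conditions that bound the unstable eigenvalues in terms of the network Laplacian. We prove that no such bound is needed if the plant has order at least two and each node has its own constant real gain matrix. An observer then exists if and only if the plant is detectable from every source component of the graph. If, moreover, the graph is strongly connected and the plant is jointly observable, the characteristic polynomial of the error dynamics can be assigned arbitrarily. The existence result fails for plants of order one. The gains depend on the whole network, and are obtained by an existence argument rather than by a formula.

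---

In distributed state estimation, each node of a sensor network has to reconstruct the state of a plant from a partial measurement and from the estimates of its neighbors. The simplest architecture adds to a Luenberger observer a consensus term, formed with the weights of the communication graph. In continuous time, a large coupling gain compensates for any instability of the plant. In discrete time, a large scalar gain is itself destabilizing, and the available designs enrich the architecture in one of several ways.

Park and Martins (2017) showed that detectability from every source component is necessary for any estimation scheme. They also showed that it is sufficient when the observers have additional states and the weights are designed. For jointly observable plants and strongly connected graphs, Wang and Morse (2018) assign the whole error spectrum, using a gain matrix on each edge and $N-1$ additional states, where $N$ is the number of nodes. Mitra and Sundaram (2018) avoid augmentation, but select separate edge weights for each portion of the state. Wang, Liu, Anderson and Morse (2024) use several communication rounds per sample. Zhao, Yang, Fleming and Chen (2026) use edge gains that solve a nonconvex matrix inequality.

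Gao and Yang (2025) keep the given weights and a single round per sample. Their design was refined by Fattore et al. (2026), whose main theorem is our starting point. Under joint detectability and an independence assumption on the columns of the output matrices, their non-augmented observer exists if and only if, for each Jordan miniblock with unstable eigenvalue $\lambda$, some real $k$ satisfies
$$|1-k\mu|<1/|\lambda| \tag{1}$$
for all eigenvalues $\mu$ of certain principal submatrices of the Laplacian. If two of these eigenvalues differ, (1) fails for large $|\lambda|$.

We keep the same observer order, messages and weights, but let each node choose its own gain matrices. For plants of order $n\ge2$, both (1) and the independence assumption then disappear, and detectability from the source components is necessary and sufficient (Theorem 3). For $n\ge2$ we also obtain the spectrum assignment of Wang and Morse (2018) without additional states or edge gains (Theorem 2).

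The closest algebraic result is due to Friedland (1977): if all principal minors of $M$ are nonzero, a *complex* diagonal $K$ gives $KM$ any spectrum. This is false over the reals, and our proof takes a different route. Rescaling near a nilpotent matrix is the idea of the nilpotent-Jacobian method (Drew, Johnson, Olesky and van den Driessche, 2000). Linearizing at a pencil with identically zero determinant comes from Wang (1996) and Rosenthal, Schumacher and Willems (1995). Topological degree was applied to real pole placement by Eremenko and Gabrielov (2002), and our slow subsystem is a form of blended dynamics (Lee and Shim, 2020). The main new ingredient is the construction of suitable real nilpotent couplings on every strongly connected graph.

Section 1 states the problem, and Section 2 constructs these couplings. Sections 3 and 4 derive the two theorems, which Section 5 compares with earlier designs. Section 6 deals with scalar plants, Section 7 contains an example, and Section 8 concludes. Four technical lemmas are proved in the Appendix.

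**Notation.** We write $[1,N]=\{1,\dots,N\}$, $\mathbf e_i$ for the $i$th canonical vector, $\mathbf 1$ for the all-ones vector, $\sigma(\cdot)$ for the spectrum and $\operatorname{adj}$ for the adjugate. A matrix is *cyclic* if all its eigenspaces have dimension one. A weighted digraph has a nonnegative adjacency matrix $\mathcal A$ with zero diagonal, where $[\mathcal A]_{ij}>0$ means that there is an edge from $j$ to $i$. Its Laplacian is $\mathcal L\doteq\operatorname{diag}(\mathcal A\mathbf 1)-\mathcal A$. A *component* is a strongly connected component, and it is a *source* if no edge enters it from outside.

A zero $\kappa^*\in\mathbb R^\nu$ of a real analytic map $\Phi$ with values in $\mathbb R^\nu$ is *essential* if it is an isolated zero of the holomorphic extension of $\Phi$, and the Brouwer index of the real map at $\kappa^*$ is nonzero. A monic polynomial of degree $\nu$ is identified with its $\nu$ non-leading coefficients. Thus a zero of a family of monic polynomials is a parameter value at which the polynomial equals $s^\nu$.

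## 1. Problem set-up

Consider the real system
$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\quad i\in[1,N],$$
with $x(t)\in\mathbb R^n$. The input is known to all nodes, and some $C_i$ may be zero. The nodes communicate over a fixed weighted digraph, and node $i$ implements
$$\hat x_i(t+1)=A\hat x_i(t)+Bu(t)+L_i\big(y_i(t)-C_i\hat x_i(t)\big)+K_i\sum_j[\mathcal A]_{ij}\big(\hat x_j(t)-\hat x_i(t)\big). \tag{2}$$
The only design parameters are the constant real matrices $L_i$ and $K_i$. The error $e\doteq\operatorname{col}\{x-\hat x_i\}$ obeys $e(t+1)=\Gamma e(t)$, where
$$\Gamma\doteq\operatorname{diag}\{A-L_iC_i\}-\operatorname{diag}\{K_i\}(\mathcal L\otimes I_n).$$
We call (2) a *distributed observer* if $\Gamma$ is Schur.

For a component $\mathcal S$, let $\mathcal L_{\mathcal S}$ and $\Gamma_{\mathcal S}$ be the corresponding principal submatrices, and let $C_{\mathcal S}\doteq\operatorname{col}\{C_i\}_{i\in\mathcal S}$. After a reordering of the nodes, $\Gamma$ is block triangular with diagonal blocks $\Gamma_{\mathcal S}$. We can therefore treat one component at a time.

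## 2. Preliminary design of a nilpotent coupling

We call a nonzero matrix $M\in\mathbb R^{\bar N\times\bar N}$ *admissible* if its off-diagonal entries are nonpositive, $M\mathbf 1\ge0$, and its graph is strongly connected. This graph has an edge from $j$ to $i$ when $[M]_{ij}<0$. Every nonzero $\mathcal L_{\mathcal S}$ is admissible. We use two standard facts on M-matrices (Berman and Plemmons, 1994, Chapter 6).

**(M1)** If $M\mathbf 1\neq0$, then $M$ is nonsingular and $M^{-1}$ has positive entries. If $M\mathbf 1=0$, then $\operatorname{rank}M=\bar N-1$ and $\pi^\top M=0$ for a vector $\pi$ with positive entries.

**(M2)** Let $\mathcal J$ be a nonempty set of nodes, with complement $\mathcal R$. Then $M_{\mathcal{RR}}$ is nonsingular. An off-diagonal entry $(i,j)$ of the Schur complement
$$M^{\mathcal J}\doteq M_{\mathcal{JJ}}-M_{\mathcal{JR}}M_{\mathcal{RR}}^{-1}M_{\mathcal{RJ}}$$
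is nonzero if and only if some path from $j$ to $i$ has all its intermediate nodes in $\mathcal R$. Indeed, when $M_{\mathcal{RR}}^{-1}$ is expanded in its Neumann series, all paths contribute with the same sign.

Let $r\doteq\operatorname{rank}M$ and $G=\operatorname{diag}\{G_i\}$, with $G_i\in\mathbb R^{k\times k}$. Let $Y$ be the restriction of $(M\otimes I_k)G$ to $\operatorname{im}(M\otimes I_k)$, and set $f(s)\doteq\det(sI+Y)$. This polynomial has degree $\nu\doteq kr$, and
$$P(s)\doteq\det\big(sI+G(M\otimes I_k)\big)=s^{k(\bar N-r)}f(s).$$

If $M$ is nonsingular, then $\ker Y=\ker G$. If $M$ is singular, then
$$\ker Y=\Big\{\operatorname{col}\{w_i\}:\ \sum_i\pi_iw_i=0,\quad G_1w_1=\dots=G_{\bar N}w_{\bar N}\Big\}. \tag{3}$$
If in addition all the $G_i$ are nonsingular, this becomes
$$\ker Y=\big\{\operatorname{col}\{G_i^{-1}a\}:a\in\ker T\big\},\qquad T\doteq\sum_i\pi_iG_i^{-1}. \tag{4}$$
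A common similarity $G_i\mapsto SG_iS^{-1}$ leaves $f$ unchanged and replaces $T$ by $STS^{-1}$.

**Proposition 1.** *Let $M$ be admissible and $k\ge2$. There exist an affine family $G(\kappa)$, $\kappa\in\mathbb R^\nu$, a point $\kappa^*$ and a node $p$ such that:*

- *(P1) $\kappa^*$ is an essential zero of $\kappa\mapsto f$;*
- *(P2) $G_i(\kappa^*)$ is nonsingular for $i\ne p$, and also for $i=p$ if $M$ is singular;*
- *(P3) $\dim\ker Y=1$ at $\kappa^*$.*

*Proof.* By (P1), $Y$ is nilpotent at $\kappa^*$. For (P3) it therefore suffices to show that $\dim\ker Y\le1$.

**Step 1: A determinant formula for $k=2$.**
Suppose that $G_j=a_jb_j^\top$, with $a_j,b_j\in\mathbb R^2$, for $j$ in a nonempty set $\mathcal J$, and that $G_i$ is nonsingular on the complement $\mathcal R$. Write $G=U_1U_2^\top$, where $U_1$ is block diagonal with blocks $G_i$ and $a_j$, and $U_2$ is block diagonal with blocks $I_2$ and $b_j$. Then
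$$P(s)=s^{|\mathcal J|}\det\big(sI+U_2^\top(M\otimes I_2)U_1\big).$$
Taking a Schur complement at $s=0$, we find that the coefficient of $s^{|\mathcal J|}$ in $P$ is
$$(\det M_{\mathcal{RR}})^2\Big(\prod_{i\in\mathcal R}\det G_i\Big)\,\Omega_{\mathcal J},\qquad 
\Omega_{\mathcal J}\doteq\det\Big[[M^{\mathcal J}]_{ij}\,b_i^\top a_j\Big]_{i,j\in\mathcal J}. \tag{5}$$

**Step 2: Choice of the node $p$.**
Let $\bar N\ge2$. Take a maximal proper subset $\mathcal Q$ of the nodes that induces a strongly connected graph; single nodes count as strongly connected. Some path leaves $\mathcal Q$, visits distinct nodes outside $\mathcal Q$, and returns to $\mathcal Q$. By maximality it visits all nodes outside $\mathcal Q$. Let $p$ be the last of them.

After $p$ is removed, of any two remaining nodes one can still reach the other. The components $\mathcal B_1,\dots,\mathcal B_m$ of the remaining graph can thus be ordered so that $\mathcal B_c$ reaches $\mathcal B_{c'}$ in that graph exactly when $c\le c'$. Since the full graph is strongly connected, it has an edge from $p$ to $\mathcal B_1$ and an edge from $\mathcal B_m$ to $p$. Each $M_{\mathcal B_c\mathcal B_c}$ is admissible and nonsingular.

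**Step 3: The case $k=2$.**
We use induction on $\bar N$, and prove in addition that $G_p(\kappa^*)$ is nilpotent and nonzero when $M$ is nonsingular. For $\bar N=1$, take
$$G_1=\begin{bmatrix}\kappa_1&1\\ \kappa_2&0\end{bmatrix},\qquad f=s^2+M\kappa_1s-M^2\kappa_2,\qquad\kappa^*=0.$$

For $\bar N\ge2$, apply the induction hypothesis to each $M_{\mathcal B_c\mathcal B_c}$. This gives a family of gains on $\mathcal B_c$, a polynomial $f_c$ and a node $p_c$. Collect the parameters of these families in $\kappa\in\mathbb R^{2\bar N-2}$, and their essential zeros in $\kappa^0$. At $\kappa^0$ we have $G_{p_c}=a_{p_c}b_{p_c}^\top\ne0$ with $b_{p_c}^\top a_{p_c}=0$. Set
$$G_p=a_pb_p^\top,\qquad a_p=\mathbf e_1,\quad b_p=\varepsilon\mathbf e_2 .$$
By a common similarity within each $\mathcal B_c$, we make $a_p,a_{p_1},\dots,a_{p_m}$ pairwise nonparallel.

Formula (5) with $\mathcal J=\{p\}$ shows that $s^2$ divides $P$ when the other blocks are nonsingular. By continuity this holds for arbitrary other blocks. For $\varepsilon=0$, block triangularity gives $P/s^2=\prod_cf_c$, and all the factors have even degree. By Lemma A.1(i), (ii) and (iv), for every small $\varepsilon\ne0$ the map $\kappa\mapsto P/s^2$ has an essential zero $\kappa^*$, which can be taken to tend to $\kappa^0$ as $\varepsilon\to0$.

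*We claim that, for small $\varepsilon\neq0$, all $G_i(\kappa^*)$ with $i\ne p$ are nonsingular.* Only the blocks $G_{p_c}$ can be singular. A singular one has rank one, with factors that can be chosen close to those at $\kappa^0$. Suppose that the singular blocks are indexed by
$$\mathcal J=\{p,p_{c_1},\dots,p_{c_t}\},\qquad c_1<\dots<c_t,\quad t\ge1.$$

We first evaluate $\Omega_{\mathcal J}$ with the factors at $\kappa^0$. For these, $b_i^\top a_j=0$ exactly when $i=j$, so only permutations without fixed points contribute. By (M2), the graph of $M^{\mathcal J}$ has no edge from $p_c$ to $p_{c'}$ for $c'<c$. Each of its cycles therefore contains $p$, and the only permutation that can contribute is
$$p\to p_{c_1}\to\dots\to p_{c_t}\to p .$$
By Step 2, consecutive nodes in this cycle are joined by simple paths that traverse the components in increasing order. Such paths meet no other node of $\mathcal J$. By (M2), this permutation does contribute, and $\Omega_{\mathcal J}\neq0$.

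The quantity $\Omega_{\mathcal J}/\varepsilon$ is a continuous function of the factors $a_{p_c},b_{p_c}$ alone, and there are finitely many sets $\mathcal J$. Hence $\Omega_{\mathcal J}\ne0$ also at $\kappa^*$, for small $\varepsilon$. By (5), the coefficient of $s^{|\mathcal J|}$ in $P$ is nonzero. This contradicts $P=s^{2\bar N}$ and proves the claim. We now fix such an $\varepsilon$.

*If $M$ is nonsingular,* enlarge the family by setting
$$G_p=\begin{bmatrix}\eta_1&\varepsilon\\ \eta_2&0\end{bmatrix}.$$
The two lowest coefficients of $f=P$ vanish for all $\kappa$ when $\eta=0$. At $\kappa^*$, the constant coefficient $(\det M)^2\prod_i\det G_i$ is a nonzero multiple of $\eta_2$. For $\eta_2=0$, the coefficient of $s$ is a nonzero multiple of $\eta_1$, by (5). Lemma A.1(iii) gives (P1) at $(\kappa^*,0)$. The other properties follow from the claim and from $G_p=\varepsilon\mathbf e_1\mathbf e_2^\top$.

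*If $M$ is singular,* then $f=P/s^2$, so (P1) holds. In (3), the common value $G_iw_i$ lies in the line $\operatorname{im}G_p$. It determines $w_i$ for $i\ne p$, and hence $w_p$. This gives (P3). Finally, add a small nonzero multiple of $I_2$ to $G_p$, which makes it nonsingular. By Lemma A.1(i), an essential zero persists nearby, and there the other blocks are still nonsingular and $\dim\ker Y\le1$.

**Step 4: From $k$ to $k+1$.**
Suppose that (P1)–(P3) hold for $k$. By (P3) we can choose $\omega\in\mathbb R^k$ such that, at $\kappa^*$,
$$\operatorname{rank}[\,G_p\ \ \omega\,]=k\quad(M\text{ nonsingular}),\qquad
\operatorname{rank}[\,T\ \ G_p^{-1}\omega\,]=k\quad(M\text{ singular}). \tag{6}$$
Then $\hat\omega\doteq(M\mathbf e_p)\otimes\omega$ is not in $\operatorname{im}Y$ at $\kappa^*$. This is clear for nonsingular $M$. For singular $M$, the equation $Yw=\hat\omega$ would give $Gw=\mathbf e_p\otimes\omega+\mathbf 1\otimes\xi$ for some $\xi$. It would follow that $\pi_pG_p^{-1}\omega+T\xi=0$, against (6).

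Let $v(s)=\operatorname{col}\{v_i(s)\}\doteq\operatorname{adj}(sI+Y)\hat\omega$. By (P3), $v(0)$ is a nonzero element of $\ker Y$ at $\kappa^*$.

Take $D=\operatorname{diag}\{d_i\}$ and $Z$ from Lemma A.2, and define
$$\chi(s)\doteq\det(sI+Z),\qquad\psi_i(s)\doteq\mathbf e_p^\top\operatorname{adj}(sI+Z)M\mathbf e_i .$$
We have $\chi(0)\ne0$. By observability, $w\mapsto\mathbf e_p^\top\operatorname{adj}(sI+Z)w$ maps $\operatorname{im}M$ bijectively onto the polynomials of degree less than $r$. We now find a set $\mathcal I$ of $r$ nodes, and exponents $\theta_i\in\{0,1\}$, such that:

- (a) for $i\in\mathcal I$, $v_i(s)=s^{\theta_i}\tilde v_i(s)$ with $\tilde v_i$ polynomial for all $\kappa$ near $\kappa^*$, and $v_i^*\doteq\tilde v_i(0)|_{\kappa^*}\ne0$;
- (b) the polynomials $s^{\theta_i}\psi_i(s)$, $i\in\mathcal I$, form a basis of $\mathbb R[s]$ modulo $\chi$.

For singular $M$, take all nodes except $p$, with $\theta_i=0$. Then (a) follows from (4). Property (b) holds because the corresponding columns of $M$ form a basis of $\operatorname{im}M$.

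For nonsingular $M$, take all nodes, with $\theta_p=0$ and $\theta_i=1$ for $i\neq p$. At $\kappa^*$ we have $v(0)=\mathbf e_p\otimes a$ with $a\ne0$. Multiplying $(sI+Y)v=f\hat\omega$ by $M^{-1}\otimes I_k$ gives
$$v_i=-s\,G_i^{-1}\sum_j[M^{-1}]_{ij}v_j,\qquad i\ne p .$$
Since $[M^{-1}]_{ip}>0$, (a) follows. Next, the identity $\operatorname{adj}(sI+MD)\,M(sM^{-1}+D)=\chi I$ gives
$$\sum_i[M^{-1}]_{ip}\,s\psi_i+d_p\psi_p=\chi .$$
Modulo $\chi$, the span in (b) therefore contains $s\psi_p$, and hence every $s\psi_i$. Since $\chi(0)\ne0$, (b) follows.

We add parameters $\tau_i$, $i\in\mathcal I$, and define
$$G_i'=\begin{bmatrix}G_i(\kappa)&\omega_i\\ \beta_i^\top&\varepsilon d_i\end{bmatrix}.$$
Here $\omega_p=\omega$ and $\beta_i=\varepsilon^{\nu+1-\theta_i}\tau_iv_i^*$ for $i\in\mathcal I$, while all other $\omega_i$ and $\beta_i$ are zero. The new coordinates act on the old ones through the rank-one map $\hat\omega\mathbf e_p^\top$. With $\phi_i\doteq(v_i^*)^\top\tilde v_i$, a Schur complement gives the new polynomial
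$$f_{\rm new}(s)=\varepsilon^r\chi(s/\varepsilon)f(s)-\varepsilon^{\nu+r}\sum_{i\in\mathcal I}\tau_i\,(s/\varepsilon)^{\theta_i}\psi_i(s/\varepsilon)\,\phi_i(s).$$

Divide $f_{\rm new}-s^{\nu+r}$ by the monic polynomial $\varepsilon^r\chi(s/\varepsilon)$, with quotient $\Phi_1$ and remainder $R$. Put $\Phi_2(z)\doteq\varepsilon^{-\nu-r}R(\varepsilon z)$. For $\varepsilon\neq0$, passing from $f_{\rm new}-s^{\nu+r}$ to $(\Phi_1,\Phi_2)$ is a linear isomorphism. Moreover,
$$\Phi_2(z)=-\Big(z^{\nu+r}+\sum_{i\in\mathcal I}\tau_iz^{\theta_i}\psi_i(z)\phi_i(\varepsilon z)\Big)\bmod\chi(z).$$
Both $\Phi_1$ and $\Phi_2$ are polynomial in $\varepsilon$. At $\varepsilon=0$ we have $\Phi_1=f-s^\nu$. At $\varepsilon=0$ and $\kappa=\kappa^*$, properties (a) and (b) make $\Phi_2$ an affine bijection in $\tau$. Lemma A.1(iii) and (i) now give (P1) for small $\varepsilon\ne0$, at a point whose $\kappa$-part is close to $\kappa^*$.

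The blocks $G_i'$ mentioned in (P2) are block triangular with nonsingular diagonal blocks, so (P2) holds. Condition (6) also persists near $\kappa^*$. For nonsingular $M$, the first $k$ rows of $G_p'$ are $[\,G_p\ \ \omega\,]$. For singular $M$, the first $k$ rows of $\sum_i\pi_i(G_i')^{-1}$ are $[\,T\ \ {-\pi_p}(\varepsilon d_p)^{-1}G_p^{-1}\omega\,]$. In both cases these rows are independent, which gives (P3). ∎

## 3. Spectrum assignment on a component

Let $n\ge2$. Fix a component $\mathcal S$, label its nodes $1,\dots,\bar N$, and put $M=\mathcal L_{\mathcal S}$ and $C=C_{\mathcal S}$. We want $\Gamma_{\mathcal S}$ to have a prescribed monic real characteristic polynomial $q$.

We multiply the coupling of Proposition 1 by a large gain $g$, so that $\Gamma_{\mathcal S}=F-gX$. Lemma A.3 reduces the problem to a condition on the pencil $\Pi(s)=W(sI-F)V$, where the rows of $W$ and the columns of $V$ are bases of the left and right kernels of $X$. Lemma A.4 allows us to meet that condition.

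**Case 1: $\mathcal S$ is not a source.**
Here $M$ is admissible and nonsingular. Take $L_i=0$ and $K_i=gG_i(\kappa)$, with $G$ from Proposition 1 for $k=n$. The $j$th non-leading coefficient of $\det(sI-\Gamma_{\mathcal S})$, minus that of $q$, and divided by $g^j$, is polynomial in $(1/g,\kappa)$. At $1/g=0$ it equals the $j$th non-leading coefficient of $f$. By (P1) and Lemma A.1(i), for large $g$ all these quantities vanish at some real $\kappa$. This argument applies to every nonsingular admissible $M$.

In the remaining cases, $\mathcal S$ is a source and $(A,C)$ is assumed observable. For $\bar N=1$ the problem is classical pole placement. So let $\bar N\ge2$, in which case $M$ is admissible and singular.

**Case 2: $\operatorname{rank}C\ge2$.**
The set $\{(sI-A)x:s\in\mathbb C,\ x\in\mathbb C^n,\ Cx=0\}$ is a polynomial image of a space of dimension at most $n-1$. It therefore lies in an algebraic hypersurface. Choose a real vector $a$ outside this set, with $Ca\ne0$. If $Cx=0$ and $(sI-A)x=ta$, then $t=0$, and observability gives $x=0$.

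Take $G$ from Proposition 1 for $k=n$. After a common similarity, $\ker T=\operatorname{span}\{a\}$ at $\kappa^*$. Lemma A.4, with $\Lambda$ absent, provides $H_0$ such that $T(sI-A)+H_0C$ has kernel $\operatorname{span}\{a\}$ for every $s$, at $\kappa^*$.

Choose $\gamma$ with $\gamma^\top Ca=1$. For $\eta\in\mathbb R^n$, partition $H\doteq H_0+\eta\gamma^\top$ into blocks $H_i$ conformably with the $C_i$, and set
$$K_i=gG_i(\kappa),\qquad L_i=\pi_i^{-1}G_i(\kappa)H_i .$$
Then $X=G(M\otimes I_n)$, and we can take $V=\mathbf 1\otimes I_n$ and $W=\operatorname{row}\{\pi_iG_i^{-1}\}$. This gives
$$WV=T,\qquad\Pi(s)=T(sI-A)+HC .$$
At $\kappa^*$ we have $\Pi(s)a=\eta$, so Lemma A.3 applies.

If $\operatorname{rank}C=1$, some node $\ell$ measures a scalar $c^\top x$ with $(A,c^\top)$ observable. We use only this output, and distinguish two cases.

**Case 3: $\operatorname{rank}C=1$ and $n$ is even.**
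Set $K_\ell=0$. Then $\Gamma_{\mathcal S}$ is block triangular. One diagonal block is $A-L_\ell c^\top$. The others correspond to the components of the graph induced on $\mathcal S\setminus\{\ell\}$, and are covered by Case 1. All blocks have even size, so $q$ splits into real monic factors of the corresponding degrees. We assign one factor to each block.

**Case 4: $\operatorname{rank}C=1$ and $n$ is odd.**
Now $A$ has a real eigenvector, which is not in $\ker c^\top$. In a suitable basis,
$$A=\begin{bmatrix}A_1&0\\ \rho^\top&\lambda\end{bmatrix},\qquad c^\top=[\,0\ \ 1\,].$$
The block $A_1$ has size $k\doteq n-1\ge2$, and $(A_1,\rho^\top)$ is observable by the PBH test.

The matrix $\tilde M\doteq M+\mathbf e_\ell\mathbf e_\ell^\top$ is admissible and nonsingular. Apply Lemma A.2 to it, and multiply the resulting $D$ by a large scalar. Then $\Lambda\doteq\lambda I-D\tilde M$ is cyclic and shares no eigenvalue with $A_1$. Consequently
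$$R(\Delta)\doteq\Lambda\Delta-\Delta A_1+\mathbf 1\rho^\top$$
is an affine bijection of $\mathbb R^{\bar N\times k}$. Let $R(\Delta_0)=0$.

The vectors $\mathbf 1$ and $\Lambda\mathbf 1=\lambda\mathbf 1-d_\ell\mathbf e_\ell$ are independent. If $\Delta_0$ had the form $\mathbf 1\delta^\top$, we would get $\delta=0$ and then $\rho=0$, which is impossible. So there is a real $a$ with $\Delta_0a\notin\operatorname{span}\{\mathbf 1\}$. Take $G$ from Proposition 1 for $M$ and $k$, with $\ker T=\operatorname{span}\{a\}$ at $\kappa^*$.

Given $H\in\mathbb R^{k\times\bar N}$ and a matrix $\Delta$ with rows $\delta_i^\top$, define
$$U_i=\begin{bmatrix}I_k\\ \delta_i^\top\end{bmatrix}G_i(\kappa),\qquad l_i=\pi_i^{-1}U_iH\tilde M^{-1}\mathbf e_i+d_i\mathbf e_n,\qquad K_i=[\,gU_i\ \ l_i\,].$$
Set $L_\ell=l_\ell$, and $L_i=0$ for $i\neq\ell$. Write the $i$th error as $e_i=(\xi_i,z_i)$, with $z_i$ scalar. Then
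$$e_i(t+1)=Ae_i(t)-l_i[\tilde Mz(t)]_i-gU_i\sum_j[M]_{ij}\xi_j(t).$$
The last term defines $X$. It has rank $\nu=k(\bar N-1)$, and $\det(sI+X)=s^{k+\bar N}f(s)$. We can take
$$V(\bar\xi,\tilde z)=(\mathbf 1\otimes\bar\xi,\ \Delta\bar\xi+\tilde z),\qquad
W(\xi,z)=\Big(\sum_i\pi_iG_i^{-1}\xi_i,\ \operatorname{col}\{z_i-\delta_i^\top\xi_i\}\Big).$$
Substitution gives $WV=\operatorname{diag}\{T,I\}$ and
$$\Pi(s)=\begin{bmatrix}T(sI-A_1)+H\Delta&H\\ -R(\Delta)&sI-\Lambda\end{bmatrix}.$$

For $\kappa=\kappa^*$ and $\Delta=\Delta_0$, this is the pencil of Lemma A.4 with $\hat C=[\,\Delta_0\ \ I\,]$ and $\hat a=(a,0)$. Clearly $\hat C\hat a\neq0$. To check (A.1), suppose that
$$(sI-A_1)\xi=ta,\qquad(sI-\Lambda)\tilde z=0,\qquad\Delta_0\xi+\tilde z=0 .$$
Since $R(\Delta_0)=0$, we obtain
$$0=(sI-\Lambda)\Delta_0\xi=t\Delta_0a+\mathbf 1\rho^\top\xi .$$
Thus $t=0$ and $\rho^\top\xi=0$. Observability gives $\xi=0$, and then $\tilde z=0$.

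Let $H_0$ be the matrix provided by Lemma A.4, and choose $\gamma$ with $\gamma^\top\Delta_0a=1$. For $\eta=(\eta_1,\eta_2)\in\mathbb R^k\times\mathbb R^{\bar N}$, define $H$ and $\Delta$ by
$$H=H_0+\eta_1\gamma^\top,\qquad R(\Delta)=-\eta_2a^\top/(a^\top a).$$
At $\kappa^*$ we have $\Pi(s)\hat a=(H\Delta a-TA_1a,\ \eta_2)$. The Jacobian of this vector at $\eta=0$ is block triangular with identity diagonal blocks, so Lemma A.3 applies.

The four cases prove the following theorem.

**Theorem 2.** *Let $n\ge2$, and let $\mathcal S$ be a component of an arbitrary weighted digraph. If $\mathcal S$ is a source, assume that $(A,C_{\mathcal S})$ is observable. Then, for every monic real polynomial $q$ of degree $n|\mathcal S|$, there exist real gains $L_i,K_i$, $i\in\mathcal S$, such that $\det(sI-\Gamma_{\mathcal S})=q(s)$.*

*In particular, if $n\geq2$, the graph is strongly connected and the plant is jointly observable, every monic real polynomial of degree $nN$ is the characteristic polynomial of $\Gamma$ for some choice of gains.*

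## 4. Existence of a distributed observer

Let $\sigma_{\rm f}$ be the set of all unobservable eigenvalues of the pairs $(A,C_{\mathcal S})$, as $\mathcal S$ ranges over the source components.

**Theorem 3.** *Let $n\ge2$, and let the weighted digraph be arbitrary. Every choice of gains in (2) satisfies $\sigma_{\rm f}\subseteq\sigma(\Gamma)$, and some choice satisfies*
$$\sigma(\Gamma)\subseteq\sigma_{\rm f}\cup\{0\}.$$
*Hence a distributed observer of the form (2) exists if and only if $(A,C_{\mathcal S})$ is detectable for every source component $\mathcal S$. If all these pairs are observable, the gains can be chosen so that $\hat x_i(t)=x(t)$ for all $i$, all $t\ge nN$ and all initial conditions.*

*Proof.* If $\mathcal S$ is a source, $Ax=\lambda x$ and $C_{\mathcal S}x=0$, then $\Gamma_{\mathcal S}(\mathbf 1\otimes x)=\lambda(\mathbf 1\otimes x)$. This proves the first inclusion.

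For the second, Theorem 2 makes $\Gamma_{\mathcal S}$ nilpotent whenever $\mathcal S$ is not a source. For a source $\mathcal S$, choose a basis in which
$$A=\begin{bmatrix}A_o&0\\ \star&A_u\end{bmatrix},\qquad C_{\mathcal S}=[\,C_o\ \ 0\,],$$
with $(A_o,C_o)$ observable of order $n_o$.

If $n_o\ge2$, Theorem 2 gives gains $L_{i,o},K_{i,o}$ that make the error matrix for $(A_o,C_o)$ nilpotent. Take $L_i=\operatorname{col}\{L_{i,o},0\}$ and $K_i=\operatorname{diag}\{K_{i,o},0\}$. Up to a permutation, $\Gamma_{\mathcal S}$ is block triangular, and its diagonal blocks are that nilpotent matrix and $I\otimes A_u$.

If $n_o\le1$, some $\ell\in\mathcal S$ is such that $(A,C_\ell)$ and $(A,C_{\mathcal S})$ have the same unobservable subspace. Set $K_\ell=0$, and choose $L_\ell$ with $\sigma(A-L_\ell C_\ell)\subseteq\sigma(A_u)\cup\{0\}$. As in Case 3, the remaining diagonal blocks of $\Gamma_{\mathcal S}$ are covered by Case 1, so they can be made nilpotent.

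The last two assertions follow from the two inclusions, because $\Gamma$ has size $nN$. ∎

**Remark 1.** Theorem 2 and the inclusions of Theorem 3 concern only the spectrum of $\Gamma$. They therefore also hold for the continuous-time version of (2).

## 5. Comparisons

The non-augmented observer of Fattore et al. (2026), written in the coordinates of the plant, is a special case of (2). Its coupling matrices act on the locally undetectable coordinates, and are determined by one scalar per Jordan miniblock. Their theorem is exact within that class. Theorem 3 shows that, for $n\ge2$, the restriction (1) comes only from this parametrization of the gains. Neither the independence assumption nor the augmentation of their second strategy is needed. The remaining condition cannot be weakened, even by nonlinear or time-varying schemes (Park and Martins, 2017).

Mitra and Sundaram (2018) reach the same condition with observers of order $n$, but their design selects the neighbors from which each portion of the state is taken. In (2), a node sees only one prescribed combination of the neighboring estimates. Compared with Wang and Morse (2018), Theorem 2 removes, for $n\ge2$, both the $N-1$ additional states and the individual edge gains.

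This generality has a price. Our gains depend on the whole network, and a node no longer estimates its detectable coordinates independently of the others. The proof also gives no bound on the gains or on the transient. When (1) holds, the explicit design of Fattore et al. is simpler.

## 6. Scalar Plant Case

The assumption $n\ge2$ cannot be dropped from either theorem. Consider three nodes with unit-weight edges $1\to2$, $2\to3$ and $3\to2$. The only source is $\{1\}$, and
$$M=\mathcal L_{\{2,3\}}=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}. \tag{7}$$

**Proposition 4.** *On this graph, let $n=1$, $A=\lambda\ge\sqrt2$, $C_1=1$ and $C_2=C_3=0$. Then no distributed observer of the form (2) exists.*

*Proof.* The eigenvalues $\mu_1,\mu_2$ of $\operatorname{diag}\{K_2,K_3\}M$ satisfy
$$(\mu_1+\mu_2)^2=(2K_2+K_3)^2\ge8K_2K_3=8\mu_1\mu_2 .$$
This excludes a nonreal conjugate pair. If $\Gamma$ were Schur, both eigenvalues would lie in $(\lambda-1,\lambda+1)$. The ratio of the larger to the smaller would then be less than $(\lambda+1)/(\lambda-1)\le3+2\sqrt2$. But the displayed inequality forces this ratio to be at least $3+2\sqrt2$. ∎

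For a scalar plant that is detectable from every source, one additional state per node suffices: apply Theorem 3 to $\operatorname{diag}\{\lambda,0\}$, with output matrices $[\,C_i\ \ 0\,]$.

## 7. Numerical Example

On the graph of Section 6, let
$$A=\begin{bmatrix}2&1\\0&2\end{bmatrix},\qquad C_1=[\,1\ \ 0\,],\qquad C_2=C_3=0 .$$
Condition (1) requires $1/2<k\mu<3/2$ for both eigenvalues $\mu=(3\pm\sqrt5)/2$ of (7). Their ratio exceeds $3$, so neither strategy of Fattore et al. (2026) is feasible. Now take $K_1=0$, $L_2=L_3=0$ and
$$L_1=\begin{bmatrix}4\\4\end{bmatrix},\qquad K_2=\begin{bmatrix}2&0\\4+2\sqrt2&0\end{bmatrix},\qquad K_3=\begin{bmatrix}4&0\\8-4\sqrt2&0\end{bmatrix}.$$
Then $\det(sI-A+L_1C_1)=s^2$, and
$$\begin{aligned}\det(sI-\Gamma_{\{2,3\}})&=\det\Big((s-2)^2I+M\operatorname{diag}\{2(s+\sqrt2),\,4(s-\sqrt2)\}\Big)\\&=(s-2)^4+8s(s-2)^2+8(s^2-2)=s^4 .\end{aligned}$$
All three nodes recover the state exactly within six steps.

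## 8. Conclusions

For plants of order at least two, a non-augmented observer with one constant coupling matrix per node exists, for any fixed edge weights, exactly when the plant is detectable from every source component. For such plants, strong connectivity and joint observability also allow the error spectrum to be assigned freely. Efficient computation of well-conditioned gains, and their design from local information, are not addressed here.

## Appendix

We use the standard properties of the Brouwer degree (Deimling, 1985, Chapter 1). We also use the fact that a compact analytic subset of an open set in $\mathbb C^\nu$ is finite (Chirka, 1989).

**Lemma A.1.** *For real analytic maps, the following hold.*

*(i) If $\Phi_\varepsilon(\kappa)$ is analytic in $(\varepsilon,\kappa)$ and $\kappa^*$ is an essential zero of $\Phi_0$, then every neighborhood of $\kappa^*$ contains an essential zero of $\Phi_\varepsilon$ for all small real $\varepsilon$.*

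*(ii) Essential zeros are preserved by Cartesian products of maps, and by composition with a map that has an essential zero at the origin.*

*(iii) Let $\Phi=(\Phi_1,\Phi_2)$ vanish at $(\kappa^*,\eta^*)$, let $\partial_\eta\Phi_2$ be nonsingular there, and let $\kappa^*$ be an essential zero of $\Phi_1(\cdot,\eta^*)$. If $\Phi_1$ does not depend on $\eta$, or if $\Phi_2(\cdot,\eta^*)\equiv0$, then $(\kappa^*,\eta^*)$ is an essential zero of $\Phi$.*

*(iv) The multiplication map of monic real polynomials of given even degrees has an essential zero at the origin.*

*Proof.* (i) Take a small closed complex ball centered at $\kappa^*$ that contains no other zero of $\Phi_0$. For small $\varepsilon$, $\Phi_\varepsilon$ has no zero on its boundary, and hence finitely many inside. The indices of the real zeros add up to the index of $\Phi_0$ at $\kappa^*$, so one of them is nonzero.

(ii) The complex zero remains isolated, and the indices multiply.

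(iii) Use $(\kappa,\zeta)$, with $\zeta=\Phi_2$, as local coordinates. The map becomes $(\tilde\Phi_1(\kappa,\zeta),\zeta)$, and under either hypothesis $\tilde\Phi_1(\kappa,0)=\Phi_1(\kappa,\eta^*)$. So the complex zero is isolated. The homotopy $(\tilde\Phi_1(\kappa,t\zeta),\zeta)$, $0\le t\le1$, shows that its index is nonzero.

(iv) By (ii) it suffices to treat two factors $f_1,f_2$, of total degree $\nu$. The only monic complex factors of $s^\nu$ are powers of $s$, so the zero is isolated. For small $\delta>0$, the polynomial $s^\nu+\delta$ has simple nonreal roots close to $0$. Its real preimages arise by distributing the conjugate pairs, so they exist and are all close to the origin. At each of them the Jacobian determinant is, up to a sign depending only on the degrees, the resultant $\prod_{f_1(\alpha)=0}f_2(\alpha)$. This is positive, because the roots $\alpha$ come in conjugate pairs. The index is therefore nonzero. ∎

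The next lemma is in the spirit of Corfmat and Morse (1976).

**Lemma A.2.** *Let $M$ be admissible and let $p$ be a node. There is a diagonal $D$ with positive diagonal entries such that the restriction $Z$ of $MD$ to $\operatorname{im}M$ is nonsingular and $(Z,\mathbf e_p^\top)$ is observable.*

*Proof.* Nonsingularity holds for every such $D$. This is clear if $M$ is nonsingular. Otherwise, $Zw=0$ gives $w=tD^{-1}\mathbf 1$, and $\pi^\top w=0$ forces $t=0$.

Suppose that $Zw=\mu w$, with $w\ne0$ complex and $w_p=0$. Let $y=Dw$, and let $\mathcal R$ be its support, with complement $\mathcal J\ni p$. Then
$$M_{\mathcal{JR}}\,y_{\mathcal R}=0,\qquad d_i=\mu y_i/[My]_i\quad(i\in\mathcal R).$$
Strong connectivity gives $M_{\mathcal{JR}}\ne0$. After its first entry is normalized to $1$, $y_{\mathcal R}$ thus lies in an affine space of dimension at most $|\mathcal R|-2$. Counting $\mu$, the $|\mathcal R|$ numbers $d_i$ are given by rational functions of at most $|\mathcal R|-1$ parameters. They therefore satisfy a nontrivial polynomial equation that depends only on $M$ and $\mathcal R$. There are finitely many sets $\mathcal R$, so some positive $D$ satisfies none of these equations. ∎

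**Lemma A.3.** *Let $F$ and $X$ be real square matrices of size $\nu+m$, with $\nu,m\geq1$, analytic in $(\kappa,\eta)\in\mathbb R^\nu\times\mathbb R^m$ near $(\kappa^*,0)$. Assume that $\operatorname{rank}X=\nu$ and $\det(sI+X)=s^mf(s)$, where $f$ depends only on $\kappa$ and has an essential zero at $\kappa^*$. Let the rows of $W$ and the columns of $V$ be analytic bases of the left and right kernels of $X$, and put $\Pi(s)=W(sI-F)V$. Suppose that, at $\kappa=\kappa^*$ and for some real $\hat a\ne0$:*

- *$\ker WV=\operatorname{span}\{\hat a\}$ for all $\eta$;*
- *$\ker\Pi(s)=\operatorname{span}\{\hat a\}$ for $\eta=0$ and all $s\in\mathbb C$;*
- *the map $\eta\mapsto\Pi(s)\hat a$, which does not depend on $s$, has a nonsingular Jacobian at $0$.*

*Then every monic real polynomial $q$ of degree $\nu+m$ equals $\det(sI-F+gX)$ for some real $g,\kappa,\eta$.*

*Proof.* Write $\det(sI-F+gX)=\sum_{i=0}^\nu g^ip_i(s)$. Then $\deg p_i\le\nu+m-i$, and the coefficient of $s^{\nu+m-i}$ in $p_i$ is the same as in $\det(sI+X)$.

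Complete $W$ and $V$ to nonsingular matrices. The resulting equivalence transformation takes $X$ to $\operatorname{diag}\{X_1,0\}$, with $X_1$ nonsingular. Hence $p_\nu=\alpha\det\Pi$, where $\alpha(\kappa,\eta)$ is analytic and nonzero.

For $j\in[1,\nu+m]$, divide the coefficient of $s^{\nu+m-j}$ in $\det(sI-F+gX)-q$ by $g^{\min\{j,\nu\}}$. This defines a map that is analytic in $(1/g,\kappa,\eta)$. At $1/g=0$ it equals $(\Phi_1,\Phi_2)$, where $\Phi_1=f-s^\nu$ and $\Phi_2$ consists of the coefficients of $s^{m-1},\dots,s^0$ in $\alpha\det\Pi$.

At $(\kappa^*,0)$, constant changes of bases take $\hat a$ to $\mathbf e_m$ and the pencil to
$$\begin{bmatrix}sI-\bar F&0\\ \bar h^\top&0\end{bmatrix}.$$
The pair $(\bar F,\bar h^\top)$ is observable, by the second hypothesis. Thus $\Phi_2(\kappa^*,0)=0$, and the first variation of the determinant involves only the variation $(\zeta_1,\zeta_2)$ of the last column. It equals
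$$\zeta_2\det(sI-\bar F)-\bar h^\top\operatorname{adj}(sI-\bar F)\zeta_1 .$$
By observability, this expression maps $\mathbb R^m$ bijectively onto the polynomials of degree less than $m$. By the third hypothesis, $\partial_\eta\Phi_2$ is nonsingular. Lemma A.1(iii) and (i) give a real zero of the scaled map for all large $g$. ∎

**Lemma A.4.** *Let $T,A_1\in\mathbb R^{k\times k}$, with $\ker T=\operatorname{span}\{a\}$ and $a\neq0$. Let $\Lambda$ be real and cyclic, or absent. Put $\hat A=\operatorname{diag}\{A_1,\Lambda\}$, $E=\operatorname{diag}\{T,I\}$ and $\hat a=(a,0)$. Let $\hat C$ be a real matrix with $\hat C\hat a\ne0$ such that, for all complex $s$ and $x$,*
$$(sI-\hat A)x\in\operatorname{span}\{\hat a\},\quad\hat Cx=0\quad\Longrightarrow\quad x=0. \tag{A.1}$$
*Then there is a real $H$ such that $\Pi(s)=E(sI-\hat A)+\operatorname{col}\{H,0\}\,\hat C$ has kernel $\operatorname{span}\{\hat a\}$ for every $s\in\mathbb C$.*

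*Proof.* Choose $\gamma$ with $\gamma^\top\hat C\hat a=1$, and put $Q=I-\hat a\gamma^\top\hat C$. The matrices $\hat AQ$ and $\hat CQ$ annihilate $\hat a$, so they induce a pair $(\bar A,\bar C)$ on the quotient by $\operatorname{span}\{\hat a\}$. This pair is observable, as one sees by applying (A.1) to $Qx$ in the PBH test.

The image of $\mathbb R^k\times\{0\}$ in the quotient is $\bar A$-invariant, and $\bar A$ acts as $\Lambda$ modulo this subspace. The restriction of $(\bar A,\bar C)$ to the subspace is observable. An output injection $\hat H_1=\operatorname{col}\{H_1,0\}$ can therefore give it simple eigenvalues outside $\sigma(\Lambda)$. The map $\bar F$ induced by $(\hat A-\hat H_1\hat C)Q$ is then cyclic, and $(\bar F,\bar C)$ is observable. Since $\bar F$ has finitely many eigenlines, $(\bar F,h^\top\bar C)$ is observable for some real $h$.

Choose a real $b\notin\operatorname{im}T$, and set
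$$H=TA_1a\gamma^\top+(TH_1+bh^\top)(I-\hat C\hat a\gamma^\top).$$
With $\hat b=(b,0)$, this gives
$$\Pi(s)=E\big(sI-(\hat A-\hat H_1\hat C)Q\big)+\hat b\,h^\top\hat CQ .$$
Since $\hat b\notin\operatorname{im}E$ and $\ker E=\operatorname{span}\{\hat a\}$, we have $\Pi(s)x=0$ exactly when the class $\bar x$ of $x$ satisfies $(sI-\bar F)\bar x=0$ and $h^\top\bar C\bar x=0$. By observability, this means $x\in\operatorname{span}\{\hat a\}$. ∎

## References

Berman, A., & Plemmons, R. J. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Corfmat, J. P., & Morse, A. S. (1976). Decentralized control of linear multivariable systems. *Automatica*, 12, 479–495.

Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer.

Drew, J. H., Johnson, C. R., Olesky, D. D., & van den Driessche, P. (2000). Spectrally arbitrary patterns. *Linear Algebra and its Applications*, 308, 121–137.

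Eremenko, A., & Gabrielov, A. (2002). Degrees of real Wronski maps. *Discrete & Computational Geometry*, 28, 331–347.

Fattore, G., Valcher, M. E., Gao, R., & Yang, G.-H. (2026). Distributed observer design for discrete-time LTI systems via Jordan canonical form. arXiv:2605.00210.

Friedland, S. (1977). Inverse eigenvalue problems. *Linear Algebra and its Applications*, 17, 15–51.

Gao, R., & Yang, G.-H. (2025). Distributed state estimation for discrete-time linear systems: A canonical decomposition-based approach. *IEEE Transactions on Automatic Control*, 70, 4825–4832.

Lee, J. G., & Shim, H. (2020). A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling. *Automatica*, 117, 108952.

Mitra, A., & Sundaram, S. (2018). Distributed observers for LTI systems. *IEEE Transactions on Automatic Control*, 63, 3689–3704.

Park, S., & Martins, N. C. (2017). Design of distributed LTI observers for state omniscience. *IEEE Transactions on Automatic Control*, 62, 561–576.

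Rosenthal, J., Schumacher, J. M., & Willems, J. C. (1995). Generic eigenvalue assignment by memoryless real output feedback. *Systems & Control Letters*, 26, 253–260.

Wang, L., Liu, J., Anderson, B. D. O., & Morse, A. S. (2024). Split-spectrum based distributed state estimation for linear systems. *Automatica*, 161, 111421.

Wang, L., & Morse, A. S. (2018). A distributed observer for a time-invariant linear system. *IEEE Transactions on Automatic Control*, 63, 2123–2130.

Wang, X. A. (1996). Grassmannian, central projection, and output feedback pole assignment of linear systems. *IEEE Transactions on Automatic Control*, 41, 786–794.

Zhao, R., Yang, G., Fleming, J., & Chen, B. (2026). Distributed state estimation for discrete-time LTI systems: the design trilemma and a novel framework. arXiv:2603.20144.
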